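# Unit Consistency, Generalized Inverses, and the Memory Cost of Recursive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares estimates $n$ parameters from any number of observations while storing $N=n(n+3)/2$ numbers. The corresponding cost is determined here for unit-consistent (UC) generalized inverses. Memory is measured by the number of real values, continuous in the data on a dense open set, that are needed to reproduce all future estimates exactly. Uhlmann's UC inverse is shown to need at least $n2^{n-1}$ values. A new inverse with the same defining algebraic properties is derived which needs only $n(N-1)$ values and $n$ counters. For $n\ge9$, the figure $n(N-1)$ is proved to be exactly optimal among real inverses that are consistent under diagonal scalings and permutations and are analytic on the full-column-rank matrices of each sign pattern. Two further results hold in this class. On matrices with no zero elements and $n\ge6$, Uhlmann's inverse is the only one with memory at most $N$. For $n\ge2$, continuity at zero elements forces the memory to grow with the number of observations.

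## I. Introduction

An estimation module in a tracking or control system rarely retains all of its data. It receives one observation $\mathbf a^T\mathbf x\approx y$ at a time, updates a state of fixed size, and discards the observation. The Moore-Penrose inverse permits this because its solution of $\mathbf A\mathbf x\approx\mathbf y$ depends only on the sums $\mathbf A^T\mathbf A$ and $\mathbf A^T\mathbf y$. For $n$ unknowns these contain
$$N=n(n+3)/2$$
distinct numbers. That solution, however, changes when an observation is expressed in different units.

Uhlmann [1], [2] derived an inverse $\mathbf A^{-U}$ satisfying $(\mathbf{DAE})^{-U}=\mathbf E^{-1}\mathbf A^{-U}\mathbf D^{-1}$ for all nonsingular diagonal $\mathbf D$ and $\mathbf E$. He cited recursive estimation as a reason to require that an inverse preserve rank, and he noted that other UC constructions are possible. Later work treats robotic control [3], mixed consistency requirements [4], and scale-invariant fitting by iterative reweighting [5]. The memory needed to use a UC inverse recursively does not appear to have been determined, either for $\mathbf A^{-U}$ or for the best possible construction.

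This paper answers the question for *admissible* inverses. These are consistent under changes of units and under permutations, and are analytic while the signs of the elements stay fixed and the column rank stays full. The inverse $\mathbf A^{-U}$ is admissible. In the exact, continuous-state model of Section II the results compare as follows.

| Inverse | Real values stored | $n=30$ |
|---|---|---|
| Moore-Penrose (not UC) | $N$ | 495 |
| $\mathbf A^{-U}$ | at least $n2^{n-1}$ | over $1.6\times10^{10}$ |
| Best admissible inverse, $n\ge9$ | exactly $n(N-1)$ | 14,820 |

The existing inverse can thus be improved from exponential to cubic memory, and within this class it can be improved no further. The lower bound holds even if each observation involves only four unknowns.

Several of the techniques have precedents. Bounding stored or communicated real values by the rank of a family of differentials goes back to Abelson [6]. Alvarez [7] uses invariance of domain to find the exact, quadratic state dimension of ridge regression. The principle that fixed-dimensional summaries consist of sums is that of the Darmois-Koopman-Pitman theorem [8], and an online counterpart appears in [9]. Dynkin [10] combined that principle with location and scale invariance to obtain exponential polynomials. Pasteczka [11] characterizes scalar means computable from one or two running sums. Here the minimum is taken over a class of estimators, and neither a probability model nor an additive state is assumed.

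Section II defines admissibility and memory. Section III analyzes $\mathbf A^{-U}$, and Section IV constructs the new inverse. Section V describes what any admissible inverse with finite memory must store, and Section VI derives the matching lower bound. Sections VII and VIII treat elemental-nonzero matrices and continuity at zeros. Section IX discusses the scope of the results.

## II. Generalized Inverses and Recursive Estimation

All matrices are real, and the number $n$ of columns is fixed. A *monomial* matrix is the product of a permutation matrix and a nonsingular diagonal matrix. The Moore-Penrose inverse is written $\mathbf A^{-P}$, and $\mathbf e_j$ is the $j$th coordinate vector.

**Definition II.1.** An *admissible inverse* assigns an $n\times m$ matrix $\Phi[\mathbf A]$ to every $m\times n$ matrix $\mathbf A$ of rank $n$, for every $m\ge n$, so that:

- **(A1)** $\Phi[\mathbf A]\mathbf A=\mathbf I$.
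- **(A2)** $\Phi[\mathbf M_1\mathbf A\mathbf M_2]=\mathbf M_2^{-1}\Phi[\mathbf A]\mathbf M_1^{-1}$ for all monomial $\mathbf M_1,\mathbf M_2$.
- **(A3)** On each sign pattern, $\Phi[\mathbf A]$ is a real-analytic function of the nonzero elements of $\mathbf A$.

For rank $n$, (A1) is equivalent to $\mathbf A\Phi[\mathbf A]\mathbf A=\mathbf A$. The permutations in (A2) make the order of the observations and the numbering of the unknowns irrelevant. Permutation consistency is also part of the definition of a scale function in [1].

The inverse of [1] is $\mathbf A^{-U}=\mathbf E(\mathbf{DAE})^{-P}\mathbf D$. Here $\mathbf D$ and $\mathbf E$ are positive diagonals for which the nonzero magnitudes in every row and column of $\mathbf{DAE}$ have product 1. Such diagonals exist [12], and the result is independent of their choice [1]. For rank $n$,
$$\mathbf A^{-U}=(\mathbf A^T\mathbf D^2\mathbf A)^{-1}\mathbf A^T\mathbf D^2. \tag{1}$$
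On a fixed sign pattern the logarithms of the scale factors solve a linear system with a fixed coefficient matrix. They can therefore be chosen linear in the logarithms of the nonzero $|a_{ij}|$, and $\mathbf A^{-U}$ is admissible.

An *observation* is a pair $u=(\mathbf a,y)$, and its *type* is the sign vector of $\mathbf a$. A *record* $R=(\mathbf A,\mathbf y)$ is a finite list of observations, and its *pattern* is the list of their types. The record is *full* if $\mathbf A$ has rank $n$, in which case its estimate is
$$F(R)=\Phi[\mathbf A]\,\mathbf y .$$
Concatenation of records is written $(R,S)$.

**Definition II.2.** Let $\mathcal C$ be a set of nonzero types, and allow only observations with types in $\mathcal C$. The *memory of $\Phi$ on $\mathcal C$ at a pattern $\pi$* is the least $s$ for which there is a map $\sigma$ from the full records of pattern $\pi$ to $\mathbb R^s$, continuous on a dense open set, such that
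$$\sigma(R)=\sigma(R')\ \Longrightarrow\ F(R,S)=F(R',S)\quad\text{for every record } S. \tag{2}$$
The record $S$ may be empty. The *memory on $\mathcal C$* is the supremum over all patterns. If $\mathcal C$ is not mentioned, it contains all nonzero types.

The state of any exact deterministic recursion satisfies (2). The pattern is supplied free of charge, and no limit is placed on computation. The continuity condition permits ordinary branching but prevents several real numbers from being packed into the digits of one. A lower bound on any $\mathcal C$ is also a lower bound on the unrestricted memory.

## III. Memory of the Existing UC Inverse

When rows have different supports, their relative weights in (1) depend on the column scaling, and later observations can change that scaling.

**Theorem III.1.** *The memory of $\mathbf A^{-U}$ is at least $n2^{n-1}$.*

*Proof.* Take the nonnegative pattern with $|I|$ rows of support $I$ for each nonempty $I\subseteq\{1,\dots,n\}$. It has $m=n2^{n-1}$ rows. Let $\mathbf A_I$ be the block of rows with support $I$. Assume that each block has independent rows, which holds on a dense set. By (A2), the nonzero elements of each row may be assumed to have product 1.

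Given $\eta\in\mathbb R^n$, let $\eta_I$ be the mean of $\eta_j$ over $j\in I$. Scale column $j$ by $e^{\eta_j}$ and the rows of $\mathbf A_I$ by $e^{-\eta_I}$. Every row still has product 1, so the resulting column products $p_j$ satisfy $\prod_jp_j=1$.

Now append the observation $(\mathbf v,0)$ with $v_j=e^{-\eta_j}/p_j$, and give it row scale 1. All row and column products of the scaled matrix equal 1. By (1), the new estimate is zero exactly when
$$\sum_I e^{-2\eta_I}\mathbf A_I^T\mathbf y_I=\mathbf 0. \tag{3}$$
The functions $\eta\mapsto e^{-2\eta_I}$ are distinct exponentials and hence linearly independent. If (3) holds for all $\eta$, then every $\mathbf A_I^T\mathbf y_I$ vanishes, so $\mathbf y=\mathbf 0$.

By linearity, any two different vectors $\mathbf y$ are distinguished by one further observation. Thus $\mathbf y\mapsto\sigma(\mathbf A,\mathbf y)$ is injective. For a suitable $\mathbf A$ it is continuous on an open subset of $\mathbb R^m$, and invariance of domain gives $s\ge m$. ∎

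Restricting $\mathbf y$ to $\{0,1\}^m$ shows that an exact deterministic implementation also needs $n2^{n-1}$ bits, with no continuity assumption.

## IV. A Recursive UC Generalized Inverse

The units of an observation disappear when it is divided by any one of its nonzero coefficients. To avoid preferring one coefficient, a separate pair of least-squares sums can be kept for each. Let $\mathbf W_j$ be diagonal, with $\mathbf W_j(i,i)=a_{ij}^{-2}$ if $a_{ij}\neq0$ and $0$ otherwise. Define
$$\mathbf G_j=\mathbf A^T\mathbf W_j\mathbf A,\qquad \mathbf b_j=\mathbf A^T\mathbf W_j\mathbf y,\qquad j=1,\dots,n. \tag{4}$$
These are running sums. They can be combined consistently as follows.

**Definition IV.1.** Let $\mathbf T(j,l)=\mathbf G_j(l,l)$ and $\mathbf H=(\mathbf I+\mathbf T)^n$. For $r=1,\dots,n$, let $n_r$ be the number of nonzero elements in column $r$ of $\mathbf H$, and set
$$\mathbf P_r=\sum_j\mathbf H(r,j)\mathbf W_j,\qquad \mathbf Q_r=\mathrm{Diag}[\mathbf H(1,r),\dots,\mathbf H(n,r)],$$
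$$\mathbf X_r=\mathbf Q_r^{1/2}\big(\mathbf P_r^{1/2}\mathbf A\mathbf Q_r^{1/2}\big)^{-P}\mathbf P_r^{1/2},\qquad \mathbf X=\sum_r\mathbf X_r/n_r .$$
The *recursive UC inverse* is $\Psi[\mathbf A]=\mathbf{XAX}$.

Weighted Moore-Penrose inverses and the passage from $\mathbf X$ to $\mathbf{XAX}$ are standard devices [13].

**Theorem IV.2.** *For every real matrix $\mathbf A$, of any rank,*
$$\mathbf A\Psi[\mathbf A]\mathbf A=\mathbf A,\qquad \Psi[\mathbf A]\mathbf A\Psi[\mathbf A]=\Psi[\mathbf A],\qquad \mathrm{rank}\,\Psi[\mathbf A]=\mathrm{rank}\,\mathbf A,$$
*and (A2) holds. The vector $\Psi[\mathbf A]\mathbf y$ is determined by the sums (4). On matrices of rank $n$, the inverse $\Psi$ is rational on each sign pattern, is admissible, and has memory at most $n(N-1)$.*

*Proof.* Join two columns if some row is nonzero in both. The connected components of this graph split $\mathbf A$ into blocks with disjoint rows and columns. The element $\mathbf H(r,j)$ is positive if $r$ and $j$ lie in the same component and zero otherwise. Hence $n_r$ is the size of the component of $r$. The diagonals $\mathbf P_r$ and $\mathbf Q_r$ are positive on the rows and columns of its block and zero elsewhere.

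It follows that $\mathbf A\mathbf X_r\mathbf A$ is that block, padded with zeros, so $\mathbf{AXA}=\mathbf A$. This gives the first two identities, and they imply the third.

Replacing $\mathbf A$ by $\mathbf{DAE}$ has the effect
$$\mathbf W_j\to \mathbf E(j,j)^{-2}\mathbf D^{-2}\mathbf W_j,\qquad \mathbf H\to\mathbf E^{-2}\mathbf H\mathbf E^2,$$
$$\mathbf P_r\to\mathbf E(r,r)^{-2}\mathbf D^{-2}\mathbf P_r,\qquad \mathbf Q_r\to\mathbf E(r,r)^2\mathbf E^{-2}\mathbf Q_r .$$
Thus $\mathbf P_r^{1/2}\mathbf A\mathbf Q_r^{1/2}$ changes only by row and column signs. Orthogonal consistency of the Moore-Penrose inverse gives $\mathbf X_r\to\mathbf E^{-1}\mathbf X_r\mathbf D^{-1}$. Permutations merely relabel the construction. This proves (A2).

Next put
$$\mathbf K_r=\sum_j\mathbf H(r,j)\mathbf G_j,\qquad \mathbf C_r=\mathbf Q_r^{1/2}(\mathbf Q_r^{1/2}\mathbf K_r\mathbf Q_r^{1/2})^{-P}\mathbf Q_r^{1/2}.$$
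The identity $\mathbf B^{-P}=(\mathbf B^T\mathbf B)^{-P}\mathbf B^T$ yields
$$\mathbf X_r\mathbf A=\mathbf C_r\mathbf K_r,\qquad \mathbf X_r\mathbf y=\mathbf C_r\sum_j\mathbf H(r,j)\mathbf b_j .$$
So $\Psi[\mathbf A]\mathbf y=(\mathbf{XA})(\mathbf{Xy})$ is determined by (4). Those sums contain $nN$ numbers, of which the $n$ counts $\mathbf G_j(j,j)$ depend only on the pattern.

Finally, for rank $n$ the nonzero block of $\mathbf X_r$ is $(\mathbf B^T\mathbf P\mathbf B)^{-1}\mathbf B^T\mathbf P$, where $\mathbf B$ and $\mathbf P$ are the corresponding blocks of $\mathbf A$ and $\mathbf P_r$. This is rational and has no poles on the rank-$n$ matrices of a fixed sign pattern. ∎

As a concrete example,
$$\mathbf A=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}\quad\text{gives}\quad \Psi[\mathbf A]=\frac1{79}\begin{bmatrix}47&-32&32\\-32&47&32\end{bmatrix},$$
with $\mathbf P_1=\mathrm{Diag}[10,6,16]$ and $\mathbf P_2=\mathrm{Diag}[6,10,16]$. Doubling the second column leaves $\mathbf P_1$ unchanged and divides $\mathbf P_2$ by 4. The only effect on $\Psi[\mathbf A]$ is to halve its second row.

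## V. The Structure of Finite-Memory Inverses

Fix an admissible $\Phi$ and a set $\mathcal C$ of nonzero types whose supports cover all columns. The observations of type $c$ form a convex open set $U_c$, with the nonzero $a_j$ and $y$ as coordinates. Let $U$ be the disjoint union of the $U_c$ for $c\in\mathcal C$. All observations are now taken from $U$.

For a full record $R$, let $L(R)$ be the span of the differentials at $R$ of the coordinates of the maps $F(\,\cdot\,,S)$, over all continuations $S$.

**Lemma V.1.** *The memory on $\mathcal C$ at the pattern of $R$ is at least $\dim L(R)$.*

*Proof.* Choose $d=\dim L(R)$ of these coordinate functions with independent differentials. They remain independent at a nearby point around which $\sigma$ is continuous. They are then jointly injective on a small $d$-dimensional disk through that point. By (2), $\sigma$ is injective on the disk, and invariance of domain applies. ∎

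For a space $\mathcal V$ of one-forms on $U$ and a record $R=(u_1,\dots,u_m)$, write
$$\mathcal V|_R=\{(\omega(u_1),\dots,\omega(u_m)):\omega\in\mathcal V\}.$$
If $\omega=d\psi$, this covector is the differential of the running sum $\sum_i\psi(u_i)$.

**Lemma V.2.** *Let $k>n$, and let $\pi_k$ be a pattern with $k$ rows of each type in $\mathcal C$. Suppose the memory on $\mathcal C$ at $\pi_k$ is $s<k$. Then there are a space $\mathcal V$ of analytic one-forms on $U$, with $\dim\mathcal V\le s$, and a full record $R_*$ with the following properties. Here $\mathcal Z$ denotes the space of coefficients of $dy$ in the forms of $\mathcal V$.*

1. *Each $z\in\mathcal Z$ depends only on $\mathbf a$, and $z(t\mathbf a)=z(\mathbf a)/t$ for $t>0$. The space $\mathcal Z$ is invariant under all monomial transformations of $\mathbf a$ that preserve $\mathcal C$.*
2. *The form $d(a_jz)$ belongs to $\mathcal V$ for every $z\in\mathcal Z$ and every $j$.*
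3. *Each $z\in\mathcal Z$ is determined by its values on the rows of $R_*$. If a record $(\mathbf A,\mathbf y)$ contains $R_*$, then every row of $\Phi[\mathbf A]$ equals $(z(\mathbf a_1),\dots,z(\mathbf a_m))$ for some $z\in\mathcal Z$.*
4. *For almost every full record $R$ of each pattern, $\mathcal V|_R\subseteq L(R)$.*

The proof is given in Appendix A. Informally, the estimator must store the sums $\sum_i z(\mathbf a_i)y_i$ and $\sum_i z(\mathbf a_i)a_{ij}$ for all $z\in\mathcal Z$. These sums can be counted by how they respond to a change of units.

For $\mathbf t\in\mathbb R^n$, let $(\rho(\mathbf t)z)(\mathbf a)=z(e^{t_1}a_1,\dots,e^{t_n}a_n)$. These commuting operators split the complexification of $\mathcal Z$ into generalized eigenspaces $\mathcal Z_\lambda$, with $\lambda\in\mathbb C^n$. On $\mathcal Z_\lambda$, the operator $\rho(\mathbf t)$ is $e^{\lambda\cdot\mathbf t}$ times a matrix polynomial in $\mathbf t$. Call $\lambda$ an *exponent* if $\mathcal Z_\lambda\ne0$, and let $\Lambda$ be the set of exponents. By properties 1 and 3, $\Lambda$ is nonempty and permutation invariant, and each exponent has coordinate sum $-1$.

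A function in $\mathcal Z_\lambda$ vanishes on $U_c$ unless $\operatorname{supp}\lambda\subseteq\operatorname{supp}c$, because scaling a zero coordinate has no effect. When this inclusion holds, its restriction to $U_c$ has the form
$$|\mathbf a|^\lambda\,p(\log|\mathbf a|), \tag{5}$$
where $|\mathbf a|^\lambda=\prod_j|a_j|^{\lambda_j}$, the function $p$ is a polynomial, and only coordinates in $\operatorname{supp}c$ appear.

**Lemma V.3.** *In the setting of Lemma V.2, suppose that $\mathcal C$ is permutation invariant and that all of its types have exactly $q$ nonzero elements. Let*
$$\Lambda'=\{\lambda+\mathbf e_j:\ \lambda\in\Lambda,\ |\operatorname{supp}\lambda\cup\{j\}|\le q\}\setminus\{\mathbf 0\}.$$
*Then $s\ge|\Lambda|+|\Lambda'|$.*

*Proof.* The map taking a form in $\mathcal V$ to its coefficient of $dy$ has rank $\dim\mathcal Z\ge|\Lambda|$. Its kernel contains every $d(a_jz)$.

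Let $\lambda$ and $j$ give an element of $\Lambda'$. Choose a common eigenfunction $z\in\mathcal Z_\lambda$ and a type $c$ on which it is nonzero. It may be assumed that $j\in\operatorname{supp}c$. Indeed, if this fails then $|\operatorname{supp}\lambda|<q$, and $j$ can be exchanged with an index in $\operatorname{supp}c\setminus\operatorname{supp}\lambda$ without changing $\lambda$.

Now $a_jz$ is a nonzero eigenfunction with exponent $\lambda+\mathbf e_j\ne\mathbf 0$. It is not locally constant, so $d(a_jz)$ is a nonzero eigenvector with the same exponent. Eigenvectors with distinct exponents are independent, so the kernel has dimension at least $|\Lambda'|$. ∎

## VI. The General Lower Bound

For $3\le q\le n$, let $\mathcal C_q$ consist of the types with $q$ nonzero elements, exactly one of which is negative. Let $\ell(\mathbf a)=\sum_ja_j$. The hyperplane $\ell=0$ passes through every $U_c$. The next two lemmas assume the setting of Lemma V.2 with $\mathcal C=\mathcal C_q$. A planar version of the semigroup argument in the first appears in [11, Lemma 5.1].

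**Lemma VI.1.** *Some nonzero $z\in\mathcal Z$ vanishes wherever $\ell=0$.*

*Proof.* Let $z_1,\dots,z_p$ be a basis of $\mathcal Z$, and put $f=\ell\cdot(z_1,\dots,z_p)$. Suppose that $\beta\cdot f\ge0$ on $U$ for some $\beta\neq\mathbf 0$. Then $z=\sum_h\beta_hz_h$ is nonnegative where $\ell>0$ and nonpositive where $\ell<0$, so it vanishes where $\ell=0$.

Suppose instead that no such $\beta$ exists. The values of $f$ then generate $\mathbb R^p$ as a convex cone, and finitely many of them suffice. Let $\Gamma$ be the set of finite sums of values of $f$, with repetition allowed. Rounding coefficients shows that $\Gamma$ meets every ball of some fixed radius.

No nontrivial combination $\beta\cdot f$ is locally constant, since it vanishes somewhere in each connected set $U_c$ and is not identically zero. The images of $df$ therefore span $\mathbb R^p$. Hence a sum of finitely many copies of $f$, in separate arguments, is a submersion at some point. Thus $\Gamma$ contains a ball, and by addition it contains arbitrarily large balls. Adding such a ball to $\Gamma$ gives $\Gamma=\mathbb R^p$.

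Consequently $R_*$ can be extended to a record with $\sum_if(\mathbf a_i)=\mathbf 0$. Property 3 then gives $\Phi[\mathbf A]\mathbf A\mathbf 1=\mathbf 0$, where $\mathbf 1$ is the vector of ones. This contradicts (A1). ∎

Three families of exponents will be needed:
$$\Lambda_1=\{-\mathbf e_j\},\qquad \Lambda_2=\{-(\mathbf e_j+\mathbf e_l)/2:j\ne l\},\qquad \Lambda_3=\{\mathbf e_l-2\mathbf e_j:j\ne l\}.$$

**Lemma VI.2.** *The set $\Lambda$ is contained neither in $\Lambda_1\cup\Lambda_2$ nor in $\Lambda_3$.*

*Proof.* Assume one of these containments. Take $z$ from Lemma VI.1 and a type $c$ on which $z$ is not identically zero. Put $x_j=|a_j|$ for $j\in\operatorname{supp}c$. By (5), there are polynomials $p_\lambda$, not all zero, with
$$\sum_\lambda\mathbf x^\lambda p_\lambda(\log\mathbf x)=0 \tag{6}$$
at the positive points of the hyperplane $\sum_jc_jx_j=0$.

Continue (6) analytically in the complex hyperplane with the sets $x_j=0$ removed. These sets are distinct because $q\ge3$. For each $j$ there is therefore a loop that adds $2\pi i$ to $\log x_j$ and leaves the other logarithms unchanged. Traversing a loop twice fixes every $\mathbf x^\lambda$ in (6).

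Hence (6) remains true when the argument $\log\mathbf x$ of the polynomials is shifted by any element of $4\pi i\,\mathbb Z^q$. A polynomial vanishing on this lattice is zero, so $\sum_\lambda\mathbf x^\lambda p_\lambda(\mathbf t)=0$ for every $\mathbf t\in\mathbb C^q$. A suitable $\mathbf t$ gives a nontrivial linear relation among the monomials $\mathbf x^\lambda$ on the hyperplane.

No such relation exists for $\Lambda_1\cup\Lambda_2$. The loops act on the functions $(x_jx_l)^{-1/2}$ by distinct nontrivial sign characters. They act trivially on the functions $1/x_j$, which have distinct poles.

For $\Lambda_3$, absorb signs so that the hyperplane is $\sum_jx_j=0$, and suppose that
$$\sum_j x_j^{-2}\sum_{l\ne j}\beta_{jl}x_l=0.$$
There can be no double pole along $x_j=0$, so $\sum_{l\neq j}\beta_{jl}x_l$ vanishes whenever $\sum_{l\ne j}x_l=0$. Thus $\beta_{jl}=\beta_j$ is independent of $l$. The relation becomes $\sum_j\beta_j/x_j=0$, which forces every $\beta_j$ to vanish. ∎

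It is now possible to show that the construction of Section IV is optimal.

**Theorem VI.3.** *Every admissible inverse has memory at least $n(n-1)(n-2)/2$ on $\mathcal C_3$ if $n\ge3$, and at least $n(N-1)$ on $\mathcal C_4$ if $n\ge9$. For $n\ge9$, the least memory of an admissible inverse is therefore exactly*
$$n(N-1)=\frac{n(n^2+3n-2)}2 .$$

*Proof.* If the memory on $\mathcal C_q$ is infinite, there is nothing to prove. Otherwise Lemma V.2 applies for large $k$. Both $\Lambda$ and $\Lambda'$ are permutation invariant. A vector with exactly $h$ nonzero coordinates, not all equal, has at least $h\binom nh$ distinct permutations.

First let $q=3$. By Lemma VI.2, some exponent $\lambda$ has two or three nonzero coordinates. If it has two, add $\mathbf e_j$ outside its support. The result has three nonzero coordinates with sum zero. If it has three and they are all equal, add $\mathbf e_j$ inside its support to obtain the values $2/3,-1/3,-1/3$. In every case $\Lambda$ or $\Lambda'$ contains a vector with three nonzero coordinates, not all equal. Lemma V.3 gives $s\ge3\binom n3$.

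Now let $q=4$ and $n\ge9$, and suppose $s<n(N-1)$. In this range
$$4\binom n4\ \ge\ n(n-1)(n-2)\ >\ n(N-1). \tag{7}$$
The first inequality is equivalent to $n\ge9$, and the second to $n^2-9n+6>0$.

If an exponent had three or four nonzero coordinates, the preceding argument would give a vector in $\Lambda$ or $\Lambda'$ with four nonzero coordinates, not all equal. This is excluded by (7). Every exponent outside $\Lambda_1$ therefore has exactly two nonzero coordinates $\alpha$ and $\beta$, with $\alpha+\beta=-1$.

For such an exponent, $\Lambda'$ contains all vectors whose nonzero coordinates are $\alpha,\beta,1$. If these three values are distinct, there are $n(n-1)(n-2)$ such vectors, which (7) again excludes. Hence $(\alpha,\beta)$ is $(-1/2,-1/2)$ or $(1,-2)$ up to order, and
$$\Lambda\subseteq\Lambda_1\cup\Lambda_2\cup\Lambda_3.$$

Each of $\Lambda_2$ and $\Lambda_3$ would contribute its own set of $n(n-1)(n-2)/2$ vectors to $\Lambda'$, so they cannot both occur. Lemma VI.2 now forces $\Lambda=\Lambda_1\cup\Lambda_3$, which has $n^2$ elements. The set $\Lambda'$ then contains
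$$\mathbf e_l-\mathbf e_j,\qquad 2\mathbf e_l-2\mathbf e_j,\qquad \mathbf e_h+\mathbf e_l-2\mathbf e_j$$
for all distinct $h,j,l$. Lemma V.3 gives
$$s\ \ge\ n^2+2n(n-1)+\frac{n(n-1)(n-2)}2\ =\ n(N-1),$$
a contradiction. Theorem IV.2 supplies the matching upper bound. ∎

## VII. Elemental-Nonzero Matrices

If $\mathbf A$ has no zero elements, the weights in (1) are proportional to
$$w(\mathbf a)=|a_1a_2\cdots a_n|^{-2/n}.$$
With $\mathbf W=\mathrm{Diag}[w(\mathbf a_i)]$, it suffices to store $\mathbf A^T\mathbf W\mathbf A$ and $\mathbf A^T\mathbf W\mathbf y$. So $\mathbf A^{-U}$ costs no more than least squares when zeros never occur. This property distinguishes it from all other admissible constructions.

**Theorem VII.1.** *Let $n\ge6$ and $\mathcal C=\{\pm1\}^n$. Every admissible inverse $\Phi$ has memory at least $N$ on $\mathcal C$. Equality holds if and only if $\Phi[\mathbf A]=\mathbf A^{-U}$ for every rank-$n$ matrix without zero elements.*

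*Proof.* The sums just described show that $\mathbf A^{-U}$ has memory at most $N$ on $\mathcal C$. Suppose that $\Phi$ does too, and apply Lemmas V.2 and V.3 with $q=n$. Three possibilities can be excluded.

- If an exponent has at least $\binom n2$ permutations, then $|\Lambda|+|\Lambda'|\ge2|\Lambda|-1\ge n(n-1)-1>N$. Every exponent therefore has the form $\alpha\mathbf 1+\beta\mathbf e_j$.
- If $\beta\notin\{0,1\}$, adding $\mathbf e_l$ with $l\ne j$ gives $|\Lambda'|\ge n(n-1)>N$.
- Suppose $-\mathbf 1/n$ is the only exponent. Property 3 gives $\dim\mathcal Z\ge n$. The $n$ maps $z\mapsto d(a_jz)$ are injective and have images in distinct generalized eigenspaces, so $\dim\mathcal V\ge n^2>N$.

Hence $\Lambda$ contains the $n$ vectors $\mathbf e_j-(2/n)\mathbf 1$, and $\Lambda'$ contains the $n(n+1)/2$ vectors $\mathbf e_j+\mathbf e_l-(2/n)\mathbf 1$. The memory and $\dim\mathcal V$ therefore equal $N$. Each of these exponents has multiplicity one, and no others occur.

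It follows that $\mathcal Z$ has a basis $z_j=\chi_ja_jw$, where $\chi_j$ depends only on the signs of $\mathbf a$. The forms $d(a_lz_j)$ and $d(a_jz_l)$ are proportional, so the $\chi_j$ can be normalized to a single function $\chi$. Sign changes preserve the span of $z_1$, which makes $\chi$ a multiple of a character of $\{\pm1\}^n$. Permutation invariance leaves only $\chi=1$ and $\chi=\prod_j\operatorname{sign}a_j$.

In the second case, extend $R_*$ to include all $2^n$ sign variants of each of its rows. Then $\sum_iz_j(\mathbf a_i)a_{il}=0$ for all $j,l$, and property 3 contradicts (A1). So $\chi=1$.

Next, evaluation of $\mathcal V$ is injective on almost every full record $R$. To see this, let $\omega\in\mathcal V$ vanish at all observations of $R$. Its coefficient of $dy$ is $w$ times a linear function of $\mathbf a$, and it is zero because $\mathbf A$ has rank $n$. Thus $\omega=d(w\,\mathbf a^T\mathbf S\mathbf a)$ for a symmetric $\mathbf S$. Vanishing at row $i$ implies
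$$\mathbf S\mathbf a_i=\mu_i(1/a_{i1},\dots,1/a_{in})^T$$
for a scalar $\mu_i$. Symmetry of $\mathbf S$ gives $\gamma_{il}\mu_l=\gamma_{li}\mu_i$, where $\gamma_{il}=\sum_ja_{ij}/a_{lj}$.

For three rows, these equations have determinant $\pm(\gamma_{12}\gamma_{23}\gamma_{31}-\gamma_{21}\gamma_{32}\gamma_{13})$. This rational function is not identically zero. For the rows $(1,\dots,1)$, $(t,1,\dots,1)$ and $(t,t,1,\dots,1)$, its two terms have orders $t$ and $t^2$ as $t\to\infty$. For almost every $R$, therefore, all $\mu_i$ vanish and $\mathbf S=\mathbf 0$.

Property 4 and Lemma V.1 now give $L(R)=\mathcal V|_R$ for almost every full $R$. The $dy$ components show that $\Phi[\mathbf A]=\mathbf C\mathbf A^T\mathbf W$ for some $\mathbf C$, and (A1) gives $\mathbf C=(\mathbf A^T\mathbf W\mathbf A)^{-1}$. By continuity, $\Phi[\mathbf A]=\mathbf A^{-U}$ for all rank-$n$ matrices without zero elements. ∎

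## VIII. Continuity at Zero Elements

Both $\mathbf A^{-U}$ and $\Psi$ treat a zero element differently from a small one. A continuous size function is suggested in [1, Appendix B] as an alternative to such special treatment. The following theorem shows that continuity of the inverse, however it is obtained, rules out a state of fixed size.

**Theorem VIII.1.** *Let $n\ge2$. Suppose an admissible $\Phi$ is continuous on the set of nonnegative rank-$n$ matrices in which each row has at most one zero and fewer than half of the elements of each column are zero. Then, for every $m>n$, its memory at the all-positive pattern with $m$ rows is at least $m$.*

*Proof.* Otherwise Lemma V.2 applies with $\mathcal C=\{\mathbf 1\}$ and $k=m$. Let $\mathbf A_*$ be the matrix of $R_*$, and let $\mathbf A_j(\tau)$ be $\mathbf A_*$ with column $j$ multiplied by $\tau$. For any positive matrix $\mathbf B$, form the vertical stack
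$$\mathbf M(\tau,\mathbf B)=[\mathbf A_*;\ \mathbf A_1(\tau);\ \dots;\ \mathbf A_n(\tau);\ \mathbf B].$$
For $\tau>0$, a given row of $\Phi[\mathbf M(\tau,\mathbf B)]$ is the evaluation of some $z_\tau\in\mathcal Z$. By hypothesis, that row converges as $\tau\to0$. Its entries on $\mathbf A_*$ show that $z_\tau$ converges. Its entries on $\mathbf A_j(\tau)$ show that $\rho((\log\tau)\mathbf e_j)z_\tau$ stays bounded.

Every exponent $\lambda$ has a coordinate with $\operatorname{Re}\lambda_j<0$. For this $j$, the inverse of $\rho((\log\tau)\mathbf e_j)$ tends to zero on $\mathcal Z_\lambda$. So every component of $z_\tau$ tends to zero. The columns of $\Phi[\mathbf M(0,\mathbf B)]$ belonging to $\mathbf A_*$ and $\mathbf B$ therefore vanish.

Now let $\mathbf B$ tend to $[\mathbf A_1(0);\dots;\mathbf A_n(0)]$. In the limit matrix, a fraction $2/(2n+1)<1/2$ of each column is zero, so continuity applies again. The columns of its inverse belonging to $\mathbf A_*$ and to the second copy of each $\mathbf A_j(0)$ vanish. By (A2), so do those belonging to the first copy. The whole inverse is zero, contradicting (A1). ∎

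## IX. Discussion

Among admissible inverses with $n\ge9$, unit consistency costs exactly as much memory as $n$ least-squares recursions, less the $n$ entries that are only counters. Zero elements are responsible for the increase. Without them, the original UC inverse matches least squares, and for $n\ge6$ it is the only admissible inverse that does. With them, it needs exponential memory, which the inverse of Section IV reduces to the optimum.

The cubic cost arises from imposing several kinds of consistency together. The left UC inverse of [1] needs at most $N$ values, but it is not consistent with changes of units in the unknowns. Keeping the first $n$ independent observations gives a unit-consistent estimate with quadratic memory, but that estimate depends on the order of arrival.

The lower bounds concern exact reproduction of the estimates and do not address approximation. The general bound also uses (A3), so it does not cover inverses that switch between different analytic formulas within a sign pattern. Those two questions, and the exact optimum for $2\le n\le8$, are left open.

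## Appendix A. Proof of Lemma V.2

For a set $I$ of positions in a record $R$, let $R_I$ be the corresponding subrecord, and let $L(R)|_I$ be the projection of $L(R)$ onto its coordinates. The remaining observations can be regarded as part of a continuation, so
$$L(R)|_I\subseteq L(R_I)\qquad\text{whenever }R_I\text{ is full}. \tag{8}$$

Call a pattern *large* if it contains at least $k$ rows of each type. If a record with a large pattern is not full, then for some $c$ its rows of type $c$ have rank less than $|\operatorname{supp}c|$. Since $k>n$, this is an algebraic condition of codimension at least two. The full records of a large pattern therefore form a connected open set of full measure.

The dimension of $L(R)|_I$ is detected by minors that are analytic on this set. It thus attains its maximum $r(I)$ on an open set of full measure. Call $R$ *generic* if the maximum is attained for every $I$. By (A2), $r(I)$ is unchanged when positions of the same type are exchanged.

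**Step 1: for generic $R$, the projection of $L(R)$ onto any large subrecord is injective.**

It suffices to consider a set $I$ with exactly $k$ positions of each type. By (8) and Lemma V.1, $r(I)\le s<k$. Fix a type $c$, remove its $k$ positions from $I$, and restore them one at a time. At some stage the rank does not increase. So there are $J\subset I$ and a position $i\notin J$ of type $c$ with $r(J\cup\{i\})=r(J)$.

By symmetry, the same equality holds for every position of type $c$ outside $J$, whether or not it lies in $I$. An element of $L(R)$ that vanishes on $I$ therefore vanishes at all positions of type $c$. Since $c$ was arbitrary, the element is zero.

In particular, the generic dimension of $L(R)$ is at most $s$ for every large pattern. Let $d$ be its minimum over large patterns, attained at $\pi_*$. By Step 1 and (8), the generic dimension equals $d$ for every pattern containing $\pi_*$.

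**Step 2: construction of $\mathcal V$.**

There are countably many patterns. By Fubini's theorem, there is a generic $R_1$ of pattern $\pi_*$ such that $(R_1,R)$ is generic for almost every $R$ of each pattern. For such $R$, the projection $L(R_1,R)\to L(R_1)$ is an injection between spaces of dimension $d$, and hence an isomorphism.

Take $R$ to be a single observation $u$. Each element of $L(R_1)$ has a unique extension in $L(R_1,u)$, and the component of that extension at $u$ defines a one-form. The form is analytic on the open, full-measure set $U'$ where $(R_1,u)$ is generic, because locally it is obtained by solving a nonsingular analytic linear system. Let $\mathcal V$ be the space of these forms. Its dimension is at most $d\le s$.

For almost every $R=(u_1,\dots,u_m)$, applying (8) to each $(R_1,u_i)$ shows that the projection of $L(R_1,R)$ onto $R$ is $\mathcal V|_R$. Another application of (8) proves property 4. If the pattern of $R$ contains $\pi_*$, this projection is injective by Step 1. Comparing dimensions gives
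$$L(R)=\mathcal V|_R\quad\text{for almost every }R\text{ whose pattern contains }\pi_*. \tag{9}$$

**Step 3: invariance and analyticity.**

Let $g$ be a transformation of $U$ of either of the forms
$$(\mathbf a,y)\mapsto(\mathbf M^T\mathbf a,y),\qquad(\mathbf a,y)\mapsto(\mathbf a,y+\mathbf a^T\mathbf x),$$
where $\mathbf M$ is monomial and preserves $\mathcal C$. By (A2) and (A1), respectively, $F(gR)=\mathbf M^{-1}F(R)$ or $F(gR)=F(R)+\mathbf x$. Since $g$ also permutes the continuations, $L(gR)$ pulls back to $L(R)$. Thus the pullback $g^*\mathcal V$ satisfies (9) as well.

Identify forms that agree almost everywhere. Evaluation of the finite-dimensional space $\mathcal V+g^*\mathcal V$ is injective on a nonempty open set of records of some pattern containing $\pi_*$. Indeed, observations can be added one at a time, each reducing the kernel. At almost every such record the two spaces have the same image, so $g^*\mathcal V=\mathcal V$.

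Compositions of these transformations act transitively on each $U_c$. Near any point, every form in $\mathcal V$ is therefore the pullback of an analytic form defined near a point of $U'$. Hence the forms extend analytically to all of $U$.

**Step 4: the reference record.**

Choose a full $R_*$, with pattern containing $\pi_*$, on which evaluation is injective for both $\mathcal V$ and $\mathcal Z$. Near any record containing $R_*$, the space $\mathcal V|_R$ has constant dimension and varies continuously. Taking limits in (9) gives $L(R)\subseteq\mathcal V|_R$ at every record containing $R_*$. The $dy$ components of the differentials of $F$ are the rows of $\Phi[\mathbf A]$, so these rows are evaluations of functions in $\mathcal Z$.

Estimates are linear in the measurements. The space of $dy$ components of $L(R)$ thus depends only on $\mathbf A$. Apply (9) to $(R',(\mathbf a,y))$ and $(R',(\mathbf a,y'))$, with $R'$ near $R_*$. For almost all such choices and every $z\in\mathcal Z$, some $z'\in\mathcal Z$ agrees with $z$ on $R'$ and satisfies $z'(\mathbf a,y')=z(\mathbf a,y)$. Injectivity on $R'$ forces $z'=z$. By continuity, $z$ is independent of $y$. This proves property 3.

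**Step 5: the forms are closed.**

Take a generic record $R=(u,R',R'')$ with $R'$ and $R''$ near $R_*$. Such records exist for a dense set of $u$. Near $R$, equality (9) holds everywhere by continuity, and the spaces $L$ have a basis $df_1,\dots,df_d$.

For $\omega\in\mathcal V$, let $\Theta$ be the one-form on records whose component at each observation is $\omega$. Locally $\Theta=\sum_hc_h\,df_h$ with smooth coefficients. Hence $d\Theta=\sum_hdc_h\wedge df_h$ vanishes on any pair of vectors annihilated by $L(R)$.

Let $\xi$ and $\zeta$ be tangent vectors at $u$. Evaluation of $\mathcal V$ is injective on both $R'$ and $R''$. There are consequently vectors $(\xi,\xi',0)$ and $(\zeta,0,\zeta'')$ annihilated by $\mathcal V|_R=L(R)$. The value of $d\Theta$ on this pair is $d\omega(\xi,\zeta)$, because $u$ is the only observation at which both vectors can be nonzero. Therefore $d\omega=0$ on a dense set, and hence on $U$.

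**Step 6: properties 1 and 2.**

Let $z$ be the coefficient of $dy$ in $\omega$. Closedness gives
$$\omega=d(zy)+\theta,$$
where $\theta$ is a form in the variables $\mathbf a$ alone. Pulling back by $(\mathbf a,y)\mapsto(\mathbf a,y+a_j)$ and subtracting $\omega$ yields $d(a_jz)\in\mathcal V$. This is property 2.

Finally, multiplying one observation by a positive number changes no estimate. By (9), $\omega$ annihilates the radial vector $(\mathbf a,y)$. The coefficient of $y$ in this identity gives $z+\sum_ja_j\,\partial z/\partial a_j=0$, so $z$ is homogeneous of degree $-1$. The invariance of $\mathcal Z$ follows from Step 3. This proves property 1. ∎

## Appendix B. Implementation

The following Octave/Matlab functions transcribe Section IV, with no attempt at numerical robustness. The state is initialized as `G = zeros(n,n,n)` and `b = zeros(n,n)`.

```matlab
function [G, b] = uc_update(G, b, a, y)
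    for j = find(a(:)')
        v = a(:) / a(j);
        G(:,:,j) = G(:,:,j) + v*v';
        b(:,j) = b(:,j) + v*y/a(j);
    end
end

function x = uc_estimate(G, b)
    n = size(b,1);
    T = zeros(n);  XA = zeros(n);  Xy = zeros(n,1);
    for j = 1:n,  T(j,:) = diag(G(:,:,j))';  end
    H = (eye(n) + T)^n;
    for r = 1:n
        K = reshape(reshape(G, n*n, n) * H(r,:)', n, n);
        S = diag(sqrt(H(:,r)));
        C = S * pinv(S*K*S) * S / nnz(H(:,r));
        XA = XA + C*K;   Xy = Xy + C*b*H(r,:)';
    end
    x = XA * Xy;
end
```
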